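# Every Minimax Estimator Is Nearly Proper Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure for combining regression models should adapt to the best model, never do worse than least squares, and come from a genuine prior, so that it is admissible. We show that the last requirement costs almost nothing, whatever else is asked of the risk.

Take any minimax estimator of a normal mean in dimension $d\ge5$, and any $0<\lambda<d(d-4)/(d-2)^2$. There is a proper prior whose posterior mean keeps, at every parameter value, at least the fraction $\lambda$ of that estimator's risk savings over least squares. The constant is exact, since the statement fails at $\lambda=d(d-4)/(d-2)^2$. The existence result holds with the same constant for a class of non-normal errors that includes skewed ones. We also find the exact constant when the prior must have a given moment.

Consequently, every risk bound for a minimax estimator of a normal mean is attained by a proper Bayes minimax estimator, up to an added $4/(d-4)$. We apply this to the sharp oracle inequalities for mixing least-squares estimators and two-set shrinkage estimators.

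# Chapter 1. Overview

Leung (2004) motivates model mixing by the fact that Bayes rules average over models. His risk bounds, however, use weights chosen for other reasons. His mixture of shrinkage estimators is minimax and has a sharp oracle inequality, but it is not derived from a prior. He raises the possibility of a proper Bayes counterpart built from Strawderman's priors, and sets it aside because its risk is so hard to analyse.

We ask the general question behind this: which risk functions remain available to a statistician who insists on both minimaxity and a proper prior? In dimension five and above, nearly all of them do.

## 1.1 Problem Statement

We observe $X=\theta+Z$ in $\mathbb R^d$. The error $Z$ has a known density $f$, mean zero and covariance $C$. Canonical Gaussian regression is the case $Z\sim N(0,I)$, with $X$ the least-squares estimator. The risk and the **savings** of an estimator $\delta$ are

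$$R(\theta,\delta)=\mathbb E_\theta|\delta(X)-\theta|^2,\qquad S(\theta,\delta)=\operatorname{tr}C-R(\theta,\delta).\tag{1.1}$$

The best equivariant estimator $X$ is minimax, so $\delta$ is minimax exactly when $S(\cdot,\delta)\ge0$. Write $\delta_\mu$ for the posterior mean under a prior $\mu$, and put

$$\kappa_d=\frac{d(d-4)}{(d-2)^2}=1-\frac4{(d-2)^2}.$$

For $d\ge5$, any minimax $\delta$ and any $0<\lambda<\kappa_d$, we will find a probability measure $\mu$ such that (Theorem 2.13)

$$S(\theta,\delta_\mu)>\lambda\,S(\theta,\delta)\qquad\text{for all }\theta\in\mathbb R^d.\tag{1.2}$$

No smoothness or symmetry of $\delta$ is assumed. On any given bounded set, the fraction retained can also be brought arbitrarily close to one. For standard normal errors, $\kappa_d$ cannot be improved (Theorem 3.4), and (1.2) gives

$$R(\theta,\delta_\mu)<\min\Big\{d,\ R(\theta,\delta)+\frac4{d-4}\Big\}\qquad\text{for all }\theta.\tag{1.3}$$

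For model mixing, let $r_m$ be the risk of the estimator under model $m$, and let $\pi_m$ be the weight of that model. We obtain a proper Bayes estimator, with risk everywhere below $d$, that satisfies (Theorem 2.16)

$$R(\theta,\delta_\mu)<\min_m\Big[r_m(\theta)+c_1\log\frac1{\pi_m}\Big]+c_2+\frac4{d-4}.\tag{1.4}$$

Here $(c_1,c_2)=(4,8)$ for least squares on arbitrary subspaces, and $(c_1,c_2)=(8,1)$ for two-set shrinkage.

## 1.2 Background

### 1.2.1 Mixture Estimators

Oracle inequalities with leading constant one for mixtures of least-squares estimators are due to Leung (2004) and Leung and Barron (2006). Dalalyan and Salmon (2012) and Bellec (2018) extended them to affine estimators. These bounds do not imply domination of least squares. Leung's shrinkage mixture does dominate it, as do the multiple shrinkage estimators of George (1986). George adds superharmonic marginal densities, and such marginals never come from proper priors (Fourdrinier, Strawderman and Wells, 1998).

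### 1.2.2 Bayes Estimators

Strawderman (1971) constructed proper Bayes minimax estimators for $d\ge5$. For their absence in lower dimensions, see Strawderman (1972). Further constructions were given by Berger (1976) for general quadratic loss, by Fourdrinier, Strawderman and Wells (1998) for other spherical priors, and by Fourdrinier, Kortbi and Strawderman (2008) for errors that are scale mixtures of normals.

The closest recent work is Bhagwat, Strawderman and George (2026). They settle the long-standing question of whether proper Bayes minimax estimators with several shrinkage targets exist.

All these constructions start from a family of priors and verify minimaxity within it. We start from an arbitrary risk function and produce the prior. The complete class theorem of Brown (1971) also goes in this direction, but the prior it supplies may be improper. Truncating that prior to a bounded set makes the risk unbounded.

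Our argument borrows several ideas. The finite optimization problem is a dual form of the restricted Bayes problem of Hodges and Lehmann (1952). For normal errors, its main term is the Fisher information in Brown's identity. The bound on the total mass is modelled on Agmon's (1982) weighted estimates for eigenfunctions. Lemma 2.6 is a Taylor calculation of the kind in James and Stein (1961), and Proposition 3.3 uses a differential inequality in the manner of Stein (1956).

## 1.3 Outline

Chapter 2 proves (1.2) and applies it to model mixing. Chapter 3 treats priors with a finite moment and shows that the constants are exact. Chapter 4 discusses the results and their limits.

### A Note on the Notation

We write $|\cdot|$ for the Euclidean norm of a vector, the operator norm of a matrix and the total mass of a measure. The measure with density $v$ with respect to $\mu$ is $v\mu$. For a finite measure $\mu$ and a function $Y$ of $(\theta,X)$, put

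$$\|Y\|_\mu^2=\int\mathbb E_\theta|Y|^2\,d\mu(\theta).$$

This norm is not normalized by $|\mu|$. Posterior expectations $\mathbb E_\mu[\,\cdot\mid X]$ do not depend on the normalization. The letter $K$ denotes a positive constant that depends only on $f$ (and on $\alpha$ in Chapter 3) and may change from line to line.

# Chapter 2. Proper Bayes Estimators with Prescribed Savings

## 2.1 General Priors

### 2.1.1 Introduction and Examples

**[2.1] Definition.** The errors are **regular** if

- (a) $f$ is continuous and positive, and $|z|f(z)\to0$ as $|z|\to\infty$;
- (b) $\mathbb EZ=0$ and $\mathbb E|Z|^6<\infty$;
- (c) the gradient of the characteristic function of $Z$ vanishes only at the origin.

**[2.2] Example.** Every nondegenerate centred normal law is regular. So is the multivariate $t$ law with more than six degrees of freedom, whose characteristic function has the form $\mathbb E\exp(-V|\omega|^2/2)$ with $V>0$.

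Independent centred Laplace, logistic or Gumbel coordinates are also regular. In each case the modulus of the one-dimensional characteristic function is positive and has nonzero derivative away from $0$. The Gumbel errors are skewed. ∥

Throughout, the errors are regular and $d\ge3$. For a nonzero finite measure $\mu$,

$$\delta_\mu(x)=x-\frac{\int(x-\theta)f(x-\theta)\,d\mu(\theta)}{\int f(x-\theta)\,d\mu(\theta)}.$$

This is the almost everywhere unique Bayes rule for $\mu/|\mu|$, and its Bayes risk is at most $\operatorname{tr}C$. It is therefore admissible.

### 2.1.2 The Gain of a Prior

In this subsection, $\mu$ is a nonzero measure with finite support.

**[2.3] Definition.** The **gain** of $\mu$ is

$$G(\mu)=\|X-\delta_\mu\|_\mu^2=\big\|\mathbb E_\mu[Z\mid X]\big\|_\mu^2 .$$

We write $\Sigma_\mu=\Sigma_\mu(X)$ for the posterior covariance of $\theta$, which is also that of $Z$.

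**[2.4] Lemma.** *For every estimator $\delta$ with finite risk,*

$$\int S(\theta,\delta)\,d\mu=G(\mu)-\|\delta-\delta_\mu\|_\mu^2\le G(\mu).$$

*Proof.* By orthogonality, $\|\delta-\theta\|_\mu^2=\|\delta-\delta_\mu\|_\mu^2+\|\delta_\mu-\theta\|_\mu^2$. Subtract this from the same identity for the estimator $X$. □

For $L\ge1$ we use the weight

$$w(\theta)=L^2+|C^{-1}\theta|^2 .$$

Since $w\ge L^2$, the triangle inequality gives

$$\sqrt{w(x)}\le\sqrt{w(y)}\,\big(1+K|x-y|/L\big)\qquad\text{for all }x,y.\tag{2.5}$$

**[2.6] Lemma.** *The estimator $\delta^L(x)=x-(d-2)C^{-1}x/w(x)$ satisfies*

$$S(\theta,\delta^L)\ge\frac{(d-2)^2-K/L}{w(\theta)}.$$

*Consequently $G(\mu)\ge\big((d-2)^2-K/L\big)\int w^{-1}\,d\mu$.*

*Proof.* With $g(x)=C^{-1}x/w(x)$,

$$S(\theta,\delta^L)=2(d-2)\,\mathbb E[Z\cdot g(\theta+Z)]-(d-2)^2\,\mathbb E|g(\theta+Z)|^2 .$$

Since $|g|^2\le1/w$, (2.5) bounds the last expectation by $(1+K/L)/w(\theta)$.

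In the first expectation, expand $g$ about $\theta$. The constant term contributes zero. The linear term contributes

$$\operatorname{tr}\big(C\nabla g(\theta)\big)=\frac d{w(\theta)}-\frac{2|C^{-1}\theta|^2}{w(\theta)^2}\ge\frac{d-2}{w(\theta)}.$$

The second derivatives of $g$ are bounded by $Kw^{-3/2}$. By (2.5), the contribution of the remainder is at most

$$Kw(\theta)^{-3/2}\,\mathbb E\big[|Z|^3(1+|Z|)^3\big]\le\frac K{Lw(\theta)}$$

in absolute value. This proves the first claim. The second follows from Lemma 2.4. □

The next lemma says that if the data reveal little about the mean of the error, then they reveal little about its covariance.

**[2.7] Lemma.** *There is a bounded nondecreasing function $\varepsilon$, depending only on $f$, with $\varepsilon(t)\to0$ as $t\to0$, such that*

$$\|\Sigma_\mu-C\|_\mu\le\varepsilon\big(G(\mu)/|\mu|\big)\sqrt{|\mu|}.$$

*Proof.* By scaling, assume $|\mu|=1$. Since $|\Sigma_\mu|\le\mathbb E_\mu[|Z|^2\mid X]$, the third moment of $|\Sigma_\mu-C|$ is at most $K$. By interpolation, it suffices to show that $G(\mu_n)\to0$ implies $\mathbb E_{\mu_n}|\Sigma_{\mu_n}-C|\to0$.

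We use the Wiener–Ditkin theorem (Rudin, 1962, Section 7.2). It states that if the Fourier transforms of the members of a closed ideal of $L^1(\mathbb R^d)$ have no common zero other than the origin, then the ideal contains every integrable function with integral zero.

The set

$$\mathcal I=\{k\in L^1(\mathbb R^d):\ k*\mu_n\to0\text{ in }L^1\}$$

is a closed ideal under convolution. For $k=qf$,

$$\int|k*\mu_n|\,dx=\mathbb E_{\mu_n}\big|\mathbb E_{\mu_n}[q(Z)\mid X]\big| .$$

For $q(z)=z_j$, the right side is at most $G(\mu_n)^{1/2}$. Hence $z_jf\in\mathcal I$ for every $j$. By Definition 2.1(c), the transforms of these functions have no common zero other than the origin. Thus $(z_iz_j-C_{ij})f\in\mathcal I$ for all $i,j$.

This says that $\mathbb E_{\mu_n}[ZZ^T\mid X]-C$ tends to zero in mean. That matrix differs from $\Sigma_{\mu_n}-C$ by a matrix whose norm has mean $G(\mu_n)\to0$. □

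**[2.8] Proposition (Reweighting).**

$$\|\delta_{w\mu}-\delta_\mu\|_{w\mu}\le\Big[2+\frac KL+K\varepsilon\big(G(\mu)/|\mu|\big)\Big]\sqrt{|\mu|}.$$

*Proof.* Put $\xi=\theta-\delta_\mu$ and $h=\mathbb E_\mu[w(\theta)\mid X]$. By Bayes' formula, $\delta_{w\mu}-\delta_\mu=\mathbb E_\mu[w(\theta)\xi\mid X]/h$. The marginal of $X$ under $w\mu$ has density $h$ with respect to its marginal under $\mu$. Therefore

$$\|\delta_{w\mu}-\delta_\mu\|_{w\mu}=\big\|h^{-1/2}\,\mathbb E_\mu[w(\theta)\xi\mid X]\big\|_\mu .$$

Expanding the quadratic $w$ about $\delta_\mu$ gives

$$\mathbb E_\mu[w(\theta)\xi\mid X]=2\Sigma_\mu C^{-2}\delta_\mu+\mathbb E_\mu\big[|C^{-1}\xi|^2\xi\mid X\big].$$

By convexity, $h\ge L^2+|C^{-1}\delta_\mu|^2$. Hence

$$h^{-1/2}\big|\mathbb E_\mu[w(\theta)\xi\mid X]\big|\le2|\Sigma_\mu C^{-1}|+\frac KL\,\mathbb E_\mu\big[|\xi|^3\mid X\big].$$

For the first term, use $|\Sigma_\mu C^{-1}|\le1+K|\Sigma_\mu-C|$ and Lemma 2.7. For the second, note that $\xi=\mathbb E_\mu[Z\mid X]-Z$, so that $\big\||\xi|^3\big\|_\mu^2\le2^6\,|\mu|\,\mathbb E|Z|^6$. □

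Thus $G(w\mu)$ is at least about $(d-2)^2|\mu|$. On the other hand, if the gain of $\mu$ per unit mass is small, using $\delta_\mu$ in place of $\delta_{w\mu}$ loses at most about $4|\mu|$ of that gain. The ratio of these two quantities is $1-\kappa_d$.

## 2.2 Constructing the Prior

Let $d\ge5$. Fix a minimax estimator $\delta$, a ball $B$ centred at the origin, and numbers $0<\lambda<\kappa_d$ and $\lambda\le\lambda'<1$. Our target for the savings is

$$s(\theta)=\begin{cases}\lambda' S(\theta,\delta),&\theta\in B,\\ \lambda S(\theta,\delta),&\theta\notin B.\end{cases}\tag{2.9}$$

### 2.2.1 A Finite Problem

Choose distinct points $\theta_0=0,\theta_1,\theta_2,\dots$ such that the pairs $(\theta_j,s(\theta_j))$ are dense in the graph of $s$. This is possible because every subset of $\mathbb R^{d+1}$ is separable. Let $\mathcal P_n$ be the set of finite measures on $\{\theta_0,\dots,\theta_n\}$ with mass at least one at the origin. Define

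$$J(\mu)=G(\mu)-\int s\,d\mu .$$

**[2.10] Lemma.** *The function $J$ has a minimizer $\mu_n$ on $\mathcal P_n$, with the following properties.*

- *(a) The sequences $G(\mu_n)$ and $\mu_n(B)$ are bounded.*
- *(b) $S(\theta_j,\delta_{\mu_n})\ge s(\theta_j)$ for all $j\le n$.*
- *(c) Equality holds in (b) if $j\ge1$ and $\mu_n\{\theta_j\}>0$, or if $j=0$ and $\mu_n\{0\}>1$.*

*Proof.* On $\mathcal P_n$, the value $\delta_\mu(x)$ is continuous in the masses and lies in the convex hull of $\theta_0,\dots,\theta_n$. By dominated convergence, $S(\theta_j,\delta_\mu)$ and $J(\mu)$ are continuous in $\mu$.

Since $s\le\lambda'S(\cdot,\delta)$, Lemma 2.4 and Lemma 2.6, with one fixed large $L$, give

$$J(\mu)\ge(1-\lambda')G(\mu)\ge(1-\lambda')\int w^{-1}\,d\mu .$$

So $J$ is coercive on $\mathcal P_n$ and has a minimizer. Comparison with the unit mass at the origin gives $J(\mu_n)\le\operatorname{tr}C$. The same display now proves (a).

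Let $\mu^t$ be $\mu_n$ with mass $t$ added at $\theta_j$, where $t$ may have either sign provided $\mu^t\in\mathcal P_n$. By Lemma 2.4,

$$G(\mu^t)=\int S(\theta,\delta_{\mu^t})\,d\mu_n+tS(\theta_j,\delta_{\mu^t})\le G(\mu_n)+tS(\theta_j,\delta_{\mu^t}).$$

Hence

$$0\le J(\mu^t)-J(\mu_n)\le t\,\big[S(\theta_j,\delta_{\mu^t})-s(\theta_j)\big].$$

Letting $t\downarrow0$ proves (b). In the cases listed in (c), we may also let $t\uparrow0$. □

### 2.2.2 An Upper Bound for the Total Mass

The measure $\mu_n$ meets the target at finitely many points. To obtain a proper prior in the limit, we must show that $|\mu_n|$ stays bounded. We do this by integrating the equalities in Lemma 2.10(c) against a weight.

**[2.11] Lemma.** *There is a constant $A$ such that, for every $n$ and every positive continuous function $v$,*

$$(1-\lambda)\,G(v\mu_n)\le\|\delta_{v\mu_n}-\delta_{\mu_n}\|_{v\mu_n}^2+A\sup_Bv .$$

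*Proof.* By Lemma 2.4 and Lemma 2.10(c),

$$G(v\mu_n)-\|\delta_{v\mu_n}-\delta_{\mu_n}\|_{v\mu_n}^2=\int v(\theta)\,S(\theta,\delta_{\mu_n})\,d\mu_n\le\int vs\,d\mu_n+v(0)\operatorname{tr}C .$$

Also $s\le\lambda S(\cdot,\delta)+(\operatorname{tr}C)\mathbb 1_B$. Applying Lemma 2.4 to $\delta$ and $v\mu_n$ gives

$$\int vs\,d\mu_n\le\lambda G(v\mu_n)+(\operatorname{tr}C)\,\mu_n(B)\sup_Bv .$$

Combine the two displays and use Lemma 2.10(a). □

**[2.12] Proposition.** *The total masses $|\mu_n|$ are bounded.*

*Proof.* Suppose $|\mu_n|\to\infty$ along a subsequence. Then $G(\mu_n)/|\mu_n|\to0$ along it, by Lemma 2.10(a).

Fix $L$ and take $v=w$ in Lemma 2.11. Bound the left side by Lemma 2.6 applied to $w\mu_n$, and the right side by Proposition 2.8. After division by $|\mu_n|$,

$$(1-\lambda)\Big[(d-2)^2-\frac KL\Big]\le\Big[2+\frac KL+K\varepsilon\Big(\frac{G(\mu_n)}{|\mu_n|}\Big)\Big]^2+\frac{A\sup_Bw}{|\mu_n|}.$$

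The measures $\mu_n$ do not depend on $L$. Let $n\to\infty$ along the subsequence, and then let $L\to\infty$. This gives $(1-\lambda)(d-2)^2\le4$, contrary to $\lambda<\kappa_d$. □

### 2.2.3 Risk Bound

**[2.13] Theorem (Proper Bayes Risk Bound).** *Let $d\ge5$, let the errors be regular, and let $\delta$ be any minimax estimator. Let $0<\lambda<\kappa_d$ and $\lambda\le\lambda'<1$, and let $B$ be a bounded set. There is a proper prior $\mu$ such that*

$$S(\theta,\delta_\mu)>\lambda S(\theta,\delta)\quad\text{for all }\theta\in\mathbb R^d,\qquad S(\theta,\delta_\mu)>\lambda'S(\theta,\delta)\quad\text{for all }\theta\in B.$$

*In particular, $\delta_\mu$ is admissible and has smaller risk than $X$ at every $\theta$.*

*Proof.* We may enlarge $B$ to a ball centred at the origin. By Proposition 2.12, a subsequence of $(\mu_n)$ converges vaguely to a finite measure $\mu$. This measure is nonzero, because $\mu\{0\}\ge1$.

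For fixed $x$, the functions $f(x-\theta)$ and $(x-\theta)f(x-\theta)$ are continuous in $\theta$ and vanish at infinity. Since the masses are bounded, $\delta_{\mu_n}(x)\to\delta_\mu(x)$ along the subsequence. Fatou's lemma and Lemma 2.10(b) give

$$R(\theta_j,\delta_\mu)\le\operatorname{tr}C-s(\theta_j)\qquad\text{for every }j.$$

Given any $\theta$, choose $j_k$ with $(\theta_{j_k},s(\theta_{j_k}))\to(\theta,s(\theta))$. By Fatou's lemma and the continuity of $f$,

$$R(\theta,\delta_\mu)\le\liminf_kR(\theta_{j_k},\delta_\mu)\le\operatorname{tr}C-s(\theta).$$

Normalizing $\mu$ proves the theorem with weak inequalities.

To make them strict, take $L$ so large that $S(\cdot,\delta^L)>0$, and put $\delta'=(1-t)\delta+t\delta^L$. Convexity of the loss gives $S(\cdot,\delta')>(1-t)S(\cdot,\delta)$. For small $t>0$, apply what has been proved to $\delta'$, $\lambda/(1-t)$ and $\lambda'/(1-t)$. □

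**[2.14] Corollary.** *Let $d\ge5$ and let $\delta$ be minimax.*

- *(a) If $C=I$, there is a proper prior satisfying (1.3).*
- *(b) If $\delta$ is admissible, there are proper Bayes minimax estimators $\delta_k$ with $\mathbb E_\theta|\delta_k-\delta|^2\to0$ for every $\theta$.*

*Proof.* (a) Take $\lambda=1-4/(d(d-4))$, which lies in $(0,\kappa_d)$. Then $(1-\lambda)S(\theta,\delta)\le4/(d-4)$.

(b) Let $B$ increase to $\mathbb R^d$ and $\lambda'$ increase to $1$ in Theorem 2.13. This gives proper Bayes minimax estimators $\delta_k$ with $\limsup_kR(\theta,\delta_k)\le R(\theta,\delta)$ for every $\theta$.

Since $f$ is positive and continuous, the sequence is bounded in $L^2$ on every ball. Any weak limit point $\tilde\delta$ satisfies $R(\cdot,\tilde\delta)\le R(\cdot,\delta)$. It equals $\delta$ almost everywhere, since otherwise $(\delta+\tilde\delta)/2$ would dominate $\delta$. Thus $\delta_k-\theta\to\delta-\theta$ weakly in $L^2(P_\theta)$. The bound on the limit superior of the norms makes the convergence strong. □

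Part (b) is a complete class theorem within the minimax class: the approximating Bayes rules can themselves be taken minimax.

## 2.3 Model Mixing

In this section $Z\sim N(0,I)$. The model class $\mathcal M$ is finite, and its weights $\pi_m>0$ have sum at most one. By Corollary 2.14(a), it suffices to find any minimax estimator with the desired oracle inequality.

### 2.3.1 Least-Squares Estimators

Let model $m$ be an affine subspace $V_m$ of codimension $k_m$, and let $D_m(x)$ be the squared distance from $x$ to $V_m$. This covers subset regression with an arbitrary design. Least squares on $V_m$ has risk $r_m=D_m(\theta)+d-k_m$, with unbiased estimate $\hat r_m=D_m(X)+d-2k_m$.

The mixture of Leung and Barron is $X+2\nabla\log u_0(X)$, where $u_0=\sum_m\pi_me^{(d-\hat r_m)/4}$. To make it minimax, we replace $u_0$ by its Newtonian potential. As in George (1986), this potential is a sum of superharmonic functions, one for each model.

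**[2.15] Proposition.** *There is a minimax estimator with risk at most $\min_m[r_m+4\log(1/\pi_m)]+8$.*

*Proof.* A model with $k_m\le3$ has $r_m\ge d-3$, so minimaxity alone gives the bound for that model. Discard these models, and use $X$ if none remain. With all sums taken over the remaining models, put $\gamma_m=k_m/2-D_m/4=(d-\hat r_m)/4$ and

$$u_0=\sum_m\pi_me^{\gamma_m},\qquad u=\sum_m\pi_me^{k_m/2}\int_0^1b^{k_m/2-2}e^{-bD_m/4}\,db .$$

Direct differentiation gives

$$b^{k_m/2-2}\,\Delta e^{-bD_m/4}=-\frac{\partial}{\partial b}\big(b^{k_m/2}e^{-bD_m/4}\big),$$

so $\Delta u=-u_0$. The first two derivatives of $\log u$ grow at most polynomially. By Stein (1981), the estimator $X+2\nabla\log u(X)$ therefore has the unbiased risk estimate

$$\hat r=d+4\Delta u/u=d-4u_0/u<d .$$

Hence it is minimax.

Since $be^{1-b}\le1$ and $k_m\ge4$,

$$e^{k_m/2}b^{k_m/2-2}e^{-bD_m/4}=e^{b\gamma_m+2(1-b)}\big(be^{1-b}\big)^{k_m/2-2}\le e^{b\gamma_m+2(1-b)}.$$

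Hölder's inequality gives $\sum_m\pi_me^{b\gamma_m}\le u_0^b$. Thus

$$\frac u{u_0}\le\int_0^1e^{-(1-b)(\log u_0-2)}\,db .$$

It follows that $u_0/u\ge\log u_0-2$, the case $\log u_0\le2$ being trivial. For every remaining $m$, then,

$$\hat r\le d-4\log u_0+8\le\hat r_m+4\log(1/\pi_m)+8 .$$

Take expectations. □

### 2.3.2 Two-Set Shrinkage Estimators

Now let each $m$ be a subset of $\{1,\dots,d\}$ with $3\le\#m\le d-3$. Let $r_m$ be the risk of the estimator that applies positive-part James–Stein shrinkage separately on $m$ and on its complement.

Leung (2004, Theorem 3.9) gives a mixture of these estimators with risk at most

$$\min_m\big[r_m+8\log(1/\pi_m)\big]+1 .$$

That mixture is minimax by his Proposition 2.45 and Corollary 2.48. Those two statements are written for equal weights. Their proofs apply unchanged to the weights $\pi_m$, which do not depend on $X$.

### 2.3.3 Risk Bound

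**[2.16] Theorem (Proper Bayes Model Mixing).** *Let $d\ge5$. For either of the model classes above, there is a proper prior whose posterior mean is admissible, has risk below $d$ everywhere, and satisfies (1.4) for every $\theta$.*

*Proof.* Apply Corollary 2.14(a) to the estimator of Proposition 2.15, or to Leung's shrinkage mixture. □

**[2.17] Example (Multiple Shrinkage).** Corollary 2.14(a) also applies to every minimax multiple shrinkage estimator of George (1986). A proper Bayes minimax rule has risk at most $4/(d-4)$ above it at every $\theta$. This cost does not depend on the number, dimensions or positions of the targets. ∥

# Chapter 3. Controlling the Tails of the Prior

We now require the prior to have a finite moment of order $\alpha\ge0$. The constant becomes

$$\kappa_{d,\alpha}=1-\Big(\frac{2+\alpha}{d-2}\Big)^2=\frac{(d+\alpha)(d-4-\alpha)}{(d-2)^2},$$

so that $\kappa_{d,0}=\kappa_d$.

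## 3.1 Priors with a Finite Moment

In this section the errors are regular and have moments of all orders.

**[3.1] Lemma.** *Let $\mu\neq0$ have finite support, and put $\nu=w^{\alpha/2}\mu$. Then*

$$\|\delta_\nu-\delta_\mu\|_{w\nu}\le\Big[\alpha+\frac KL+K\varepsilon\big(G(\nu)/|\nu|\big)\Big]\sqrt{|\nu|}.$$

*Proof.* Let $Q$ denote a quantity of the form $K(1+|Z|)^K$, and let $N=\mathbb E_\nu[Q\mid X]$. Both may change from line to line. By Jensen's inequality, a product of such $N$ is bounded by another one, and $\|N\|_\nu\le K\sqrt{|\nu|}$.

Put $\zeta=(w(X)/w(\theta))^{\alpha/2}$ and $\xi=\theta-\delta_\nu$. By Bayes' formula,

$$\delta_\mu-\delta_\nu=\frac{\mathbb E_\nu[\zeta\xi\mid X]}{\mathbb E_\nu[\zeta\mid X]}.$$

The second derivatives of $w^{-\alpha/2}$ are bounded by $Kw^{-\alpha/2-1}$. Expanding about $X$ and using (2.5) gives

$$\Big|\zeta-1-\alpha\,\frac{Z\cdot C^{-2}X}{w(X)}\Big|\le\frac Q{w(X)}.$$

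We have $\mathbb E_\nu[\xi\mid X]=0$ and $\mathbb E_\nu[\xi Z^T\mid X]=-\Sigma_\nu$. Hence

$$\sqrt{w(X)}\;\big|\mathbb E_\nu[\zeta\xi\mid X]\big|\le\alpha|\Sigma_\nu C^{-1}|+N/L .$$

By Jensen's inequality and (2.5),

$$\frac1{\mathbb E_\nu[\zeta\mid X]}\le\mathbb E_\nu[\zeta^{-1}\mid X]\le1+\frac NL,\qquad\mathbb E_\nu[w(\theta)\mid X]\le w(X)\Big(1+\frac NL\Big).$$

Since $|\Sigma_\nu|\le N$, these bounds combine to give

$$\mathbb E_\nu[w(\theta)\mid X]^{1/2}\,|\delta_\mu-\delta_\nu|\le\alpha+K|\Sigma_\nu-C|+N/L .$$

Take the norm $\|\cdot\|_\nu$ and apply Lemma 2.7. □

**[3.2] Theorem.** *If $0<\lambda<\kappa_{d,\alpha}$, the prior in Theorem 2.13 can be chosen with $\int|\theta|^\alpha\,d\mu<\infty$.*

*Proof.* It suffices to show that $\int(1+|\theta|)^\alpha\,d\mu_n$ is bounded, since such a bound passes to the vague limit. Suppose instead that it tends to infinity along a subsequence. Along it, $\nu_n=w^{\alpha/2}\mu_n$ has $|\nu_n|\to\infty$ for each fixed $L$.

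First take $v=w^{\alpha/2}$ in Lemma 2.11. Since $w\ge L^2$ and $\varepsilon$ is bounded, Lemma 3.1 gives

$$(1-\lambda)G(\nu_n)\le KL^{-2}|\nu_n|+A\sup_Bw^{\alpha/2}.$$

So for all large $n$ we have $G(\nu_n)/|\nu_n|\le t_L$, where $t_L=(K+1)/((1-\lambda)L^2)$.

Next take $v=w^{1+\alpha/2}$, so that $v\mu_n=w\nu_n$. Proposition 2.8 for $\nu_n$, Lemma 3.1 and the triangle inequality give

$$\|\delta_{w\nu_n}-\delta_{\mu_n}\|_{w\nu_n}\le\big[2+\alpha+K/L+K\varepsilon(t_L)\big]\sqrt{|\nu_n|}.$$

Lemma 2.6 gives $G(w\nu_n)\ge((d-2)^2-K/L)|\nu_n|$. Insert both bounds in Lemma 2.11 and divide by $|\nu_n|$. Letting $n\to\infty$ and then $L\to\infty$ yields $(1-\lambda)(d-2)^2\le(2+\alpha)^2$, a contradiction. □

## 3.2 The Constants Are Exact

In this section $Z\sim N(0,I)$, with density $\phi$.

**[3.3] Proposition.** *Let $a=d+\alpha$ and $c>0$. No proper prior with a finite moment of order $\alpha$ has a minimax posterior mean satisfying*

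$$S(\theta,\delta_\mu)\ge\frac{a(2d-4-a)}{|\theta|^2}-\frac c{|\theta|^4}\qquad\text{for all }|\theta|\ge1 .$$

*Proof.* Suppose $\mu$ is such a prior. Put $p=\mu*\phi$ and $g=\nabla\log p$, so that $\delta_\mu(x)=x+g(x)$. The function $\log p(x)+|x|^2/2$ is convex and at most $|x|^2/2$. Hence $g$ grows at most linearly.

The function $H(\theta)=\mathbb E_\theta\log p(X)$ is therefore smooth, with $\nabla H=\mathbb E_\theta\, g(X)$ and $\Delta H=\mathbb E_\theta[Z\cdot g(X)]$. By Jensen's inequality,

$$S(\theta,\delta_\mu)=-\mathbb E_\theta|g(X)|^2-2\Delta H\le-|\nabla H|^2-2\Delta H .$$

Let $\bar H(r)$ be the average of $H$ over the sphere of radius $r$. Averaging the last display, and applying Jensen's inequality again, gives for $r\ge1$

$$\frac{a(2d-4-a)}{r^2}-\frac c{r^4}\le-(\bar H')^2-2\Big(\bar H''+\frac{d-1}r\bar H'\Big).$$

In terms of $y(r)=-r\bar H'(r)-a$, this reads

$$2ry'\ge y^2+(4+2\alpha)y-c/r^2 .$$

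Suppose $y(r_0)>c/r_0^2$ for some $r_0\ge1$. Then $y$ increases from $r_0$ onward and satisfies $2ry'\ge y^2$. Hence

$$0<\frac1{y(r)}\le\frac1{y(r_0)}-\frac12\log\frac r{r_0}\qquad\text{for all }r\ge r_0,$$

which is impossible. So $y(r)\le c/r^2$ for all $r\ge1$, and integration gives $\bar H(r)\ge\bar H(1)-a\log r-c/2$.

Now $(p*\phi)(\theta)=\mathbb E_\theta\, p(X)\ge e^{H(\theta)}$. The spherical average of $p*\phi$ is thus at least $e^{\bar H(r)}$, which is at least a positive constant times $r^{-d-\alpha}$. It follows that

$$\int|\theta|^\alpha\,(\mu*\phi*\phi)(\theta)\,d\theta=\infty .$$

This contradicts the assumption on $\mu$. □

**[3.4] Theorem (Exact Constants).** *Let $Z\sim N(0,I)$, $d\ge3$, $\alpha\ge0$ and $\lambda\ge0$. The following are equivalent.*

- *(a) For every minimax estimator $\delta$, there is a proper prior $\mu$ with a finite moment of order $\alpha$ such that $S(\theta,\delta_\mu)\ge\lambda S(\theta,\delta)$ for all $\theta$.*
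- *(b) Such a prior exists when $\delta$ is the James–Stein estimator.*
- *(c) $\lambda<\kappa_{d,\alpha}$.*

*Proof.* Theorem 3.2 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b), and suppose $\lambda\ge\kappa_{d,\alpha}$. With $a=d+\alpha$, we have $a(2d-4-a)=(d-2)^2\kappa_{d,\alpha}$. If $\kappa_{d,\alpha}\le0$, minimaxity of $\delta_\mu$ already contradicts Proposition 3.3.

If $\kappa_{d,\alpha}>0$, use the fact that the James–Stein estimator has savings

$$(d-2)^2\,\mathbb E_\theta|X|^{-2}\ge\frac{(d-2)^2}{d+|\theta|^2}\ge(d-2)^2\Big(\frac1{|\theta|^2}-\frac d{|\theta|^4}\Big).$$

Multiplying by $\kappa_{d,\alpha}$ gives a lower bound on $S(\theta,\delta_\mu)$ that again contradicts Proposition 3.3. □

# Chapter 4. Discussion

## 4.1 Bayesian Considerations

There is an informal explanation for $\kappa_d$. Under normal errors, a prior with tail $|\theta|^{-a}$ saves about $a(2d-4-a)/|\theta|^2$ far from the origin. The best exponent is $a=d-2$, whereas propriety requires $a>d$. The ratio of the savings at $a=d$ and at $a=d-2$ is $\kappa_d$.

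Theorem 3.4 shows that no minimax estimator is harder to match than the one this calculation describes. However many targets an estimator has and however it chooses among them, the worst case is James–Stein shrinkage toward a single point. Strawderman's threshold is the case $\lambda=\alpha=0$, since $\kappa_d>0$ exactly when $d\ge5$.

For model mixing, this separates two tasks. One may design a minimax procedure by any convenient means, including weights built from risk estimates. A proper prior with almost the same guarantee then exists automatically.

## 4.2 Concluding Remarks

Our prior is a subsequential limit of solutions to finite-dimensional minimization problems. We have neither a closed form for it nor a rate of convergence. In particular, we do not claim that the posterior-weighted mixture of Strawderman priors considered by Leung satisfies (1.4).

The error distribution, including its scale, is assumed known. The existence theorem covers all regular errors, but we have proved optimality of the constants only for standard normal errors. We do not know whether condition (c) of Definition 2.1 can be removed.
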